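# On the linear constraints that can share an easy block with the semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-decomposition methods for semidefinite programming (SDP) divide the constraints into blocks onto which one can project exactly. We ask which linear constraints can be placed in the same block as $X\succeq0$. We call a block *easy* if its Frobenius projection can be computed exactly by finitely many arithmetic operations, comparisons, radicals and symmetric eigenvalue decompositions of arbitrary order. Consider a block of order $n\ge5$ that contains a positive definite matrix and has at most $n-2$ linear equations or inequalities besides bounds on the trace. We prove that it is easy if and only if it can be described by $X\succeq 0$ and bounds on the trace alone. The number $n-2$ is sharp. With no limit on the number of constraints, we also determine all easy blocks formed from $X\succeq0$ and constraints of the $\theta$ and $\theta_+$ problems. In particular, the feasible set of $\theta(G)$ is easy exactly when $G$ is complete multipartite. In order at least six, no nonredundant constraints of the binary quadratic relaxation can join the semidefinite block. Finally, exact projection onto the correlation matrices remains impossible when polynomial equations of subexponential degree can also be solved.

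## 1 Introduction

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, with the Frobenius inner product, and $\mathcal S^n_+$ for the positive semidefinite cone. For a subspace $K\subseteq\mathbb R^n$, the matrices with range in $K$ form the space $\mathcal S(K)$, with semidefinite cone $\mathcal S_+(K)$. The compression $X_K$ is the orthogonal projection of $X$ onto $\mathcal S(K)$. We set $u\odot w=(uw^T+wu^T)/2$ and $\sigma(k)=k(k+1)/2$. A *block* is a set
$$\mathcal C=\{X\in\mathcal S^n_+:\ \langle A_i,X\rangle=b_i\ (i\in\mathcal E),\ \ \langle A_i,X\rangle\le b_i\ (i\in\mathcal I)\},\tag{1}$$
where $\mathcal E$ and $\mathcal I$ are finite.

Monteiro, Ortiz and Svaiter [13] solve large SDPs by dividing the constraints into two groups, each with an easily computed projection. They point out that the division is not unique. For the $\theta$ and $\theta_+$ problems, they join the trace equation to $X\succeq0$. For binary integer quadratic (BIQ) and frequency assignment (FAP) relaxations, they leave $X\succeq0$ on its own. Could more constraints have been moved into that block?

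Closed-form solutions are known for many matrix nearness problems [9, 12], and the lack of one for entrywise weighted projection motivates the method of [16]. Bajaj [3] used Galois theory to exclude solutions by radicals in geometric optimization; see [10] for a recent convex matrix example. Algebraic degrees of SDP and distance problems are computed in [6, 14, 15], and their dependence on the inner product is studied in [2, 11]. Duff [7] measures the difficulty of algebraic problems through their Galois groups. A large degree or a nonsolvable group does not settle our question, however, since projection onto $\mathcal S^n_+$ already has both. We need an obstruction that survives when symmetric eigenvalue problems are free.

Our main result, Theorem 5.4, concerns blocks of order $n\ge5$ that contain a positive definite matrix and for which $I$ and the $A_i$ span a space of dimension at most $n-1$. Such a block is easy only if its nonredundant linear constraints involve just the trace. The dimension bound cannot be increased. We then treat the problem classes of [13], which may have many more constraints. To our knowledge, no classification of this kind has appeared before. The monodromy argument follows the scheme of Harris [8], and the passage between corank one and rank one is the duality used in [6, 15].

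Section 2 defines easy sets and gives an obstruction that passes from faces and tangent cones to the whole set. Sections 3 and 4 establish the obstruction for two model problems. Section 5 proves the main result. Section 6 treats the graph-related SDPs, and Section 7 discusses the limits of the results.

## 2 Easy sets and an obstruction

This section defines easiness and develops our tool for disproving it. Throughout, $C$ is a nonempty closed convex semialgebraic subset of a Euclidean space, and $P_C$ is its projection. We use standard facts about semialgebraic sets and Puiseux series from [4].

Let $D\ge4$ and let $\mathbb K\subseteq\mathbb R$ be a field. Define $E_D(\mathbb K)$ as the smallest conjugation-invariant subfield of $\mathbb C$ that contains $\mathbb K$ and contains all roots of each monic polynomial over it of the following types:

i) a polynomial whose roots are all real;

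ii) a binomial $x^j-a$;

iii) a polynomial of degree at most $D$.

**Definition 2.1.** The set $C$ is *$D$-easy* if there is a countable field $\mathbb F\subset\mathbb R$ such that, for every $y$, the coordinates of $P_C(y)$ lie in $E_D(\mathbb F(y))$. It is *easy* if it is $4$-easy.

This covers every terminating algorithm built from real constants, arithmetic, comparisons, radicals, and symmetric eigenvalue or singular value decompositions. Neither the number nor the order of the decompositions is restricted.

Let $c$ denote complex conjugation. A real vector $a$, algebraic over $\mathbb K$, is *$\nu$-obstructed over $\mathbb K$* if there are a subgroup $\Gamma\subseteq\operatorname{Gal}(\overline{\mathbb K}/\mathbb K)$ containing $c$ and an equivariant map from the orbit $\Gamma a$ onto a set $\Omega$ of $\nu$ elements, such that $\Gamma$ induces $\mathrm{Alt}_\nu$ or $\mathrm{Sym}_\nu$ on $\Omega$ and $c$ acts nontrivially on $\Omega$.

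We call $C$ *$\nu$-hard* if every countable real field is contained in a countable real field $\mathbb K$ over which $P_C(y)$ is $\nu$-obstructed for some $y$ with coordinates in $\mathbb K$. We call $C$ *hard* if it is $\nu$-hard for some $\nu\ge5$. These notions are unaffected by changes of coordinates, isometric embeddings and scalings. By Moreau's decomposition, a cone is $\nu$-hard exactly when its polar is.

**Proposition 2.2.** *If $C$ is $\nu$-hard and $\nu>D\ge4$, then $C$ is not $D$-easy.*

*Proof.* Suppose that a $\nu$-obstructed vector $a$ has coordinates in $E_D(\mathbb K)$. They lie at the top of a finite tower $\mathbb K=\mathbb K_0\subseteq\dots\subseteq\mathbb K_m$, where $\mathbb K_{i+1}$ is the splitting field over $\mathbb K_i$ of $f\bar f$ for some $f$ of type i), ii) or iii). Let $\Gamma_i$ be the subgroup of $\Gamma$ fixing $\mathbb K_i$. We show by induction that its image in $\mathrm{Sym}_\nu$ contains $\mathrm{Alt}_\nu$.

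Since $\Gamma_{i+1}$ is normal in $\Gamma_i$, its image contains $\mathrm{Alt}_\nu$ or is trivial. For types ii) and iii), the quotient $\Gamma_i/\Gamma_{i+1}$ is solvable or embeds in $\mathrm{Sym}_D\times\mathrm{Sym}_D$. It has no subquotient $\mathrm{Alt}_\nu$, so the image is not trivial.

For type i), let $\Delta$ be generated by $\Gamma_i$ and $c$. Then $\Gamma_i$ has index at most two in $\Delta$, and $\Delta$ permutes the roots of $f$. The kernel of this action is normal in $\Delta$ and contains $c$, so its image contains $\mathrm{Alt}_\nu$. The same holds for $\Gamma_{i+1}$, which has index at most two in that kernel.

Thus $\Gamma_m$ is transitive on $\Omega$. But it fixes $a$, a contradiction. □

**Proposition 2.3.** *If an exposed face or a tangent cone of $C$ is $\nu$-hard, then so is $C$.*

*Proof.* If the face is the set of maximizers of $\langle v,\cdot\rangle$, put $a(\varepsilon)=P_C(y+v/\varepsilon)$. For the tangent cone at $x$, put $a(\varepsilon)=(P_C(x+\varepsilon y)-x)/\varepsilon$. As $\varepsilon\downarrow0$, the vector $a(\varepsilon)$ tends to the projection $a_0$ of $y$ onto the face or cone. The first limit is the convergence of a penalty method, and the second is the directional derivative formula of [17].

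Choose $\mathbb K$ and $y$ so that $a_0$ is $\nu$-obstructed, with group $\Gamma$, and so that $\mathbb K$ contains a prescribed countable field and all the data. For small $\varepsilon$, the function $a$ is given by a convergent Puiseux series $\hat a(t)$. This series is algebraic over $\mathbb K(t)$, has coefficients in $\overline{\mathbb K}$, and has constant term $a_0$.

Let $M$ be the Galois closure of $\mathbb K(t)(\hat a)$ in the field of Puiseux series. The group $\Gamma$ acts on $M$ through the coefficients, and taking constant terms maps $\Gamma\hat a$ equivariantly onto $\Gamma a_0$. For small $\varepsilon>0$ transcendental over $\mathbb K$, evaluation at $\varepsilon$ identifies $M$ with a Galois extension of $\mathbb K(\varepsilon)$. It carries conjugation of coefficients to $c$. Hence $a(\varepsilon)$ is $\nu$-obstructed over $\mathbb K(\varepsilon)$, and so is the corresponding value of $P_C$. □

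## 3 Rank-one critical points

Linear constraints induce non-Frobenius inner products on the normal cones of a block. This section studies the projection problems that result.

Let $Q$ be a positive definite quadratic form on $\mathcal S^k$, identified with its self-adjoint operator, and put $p(u)=Q(uu^T)$. We call this quartic *admissible* if its complex projective hypersurface has finitely many singular points when $k\ge3$, and none when $k=2$.

A *critical point* of a complex symmetric matrix $Y$ is a point $[u]\in\mathbb P^{k-1}$ such that
$$p(u)\ne0,\qquad Yu\in\mathbb C\nabla p(u).\tag{2}$$
Let $\mathcal G$ be the closure of $\{([u],[\nabla p(u)]):p(u)\ne0\}$. We call $Y$ *regular* if every $([u],[v])\in\mathcal G$ with $Yu\in\mathbb Cv$ gives a simple solution of (2).

Each point of $\mathcal G$ imposes $k-1$ independent linear conditions on $Y$. The incidence variety is therefore irreducible of dimension $\sigma(k)$, and its part with $p(u)=0$ has smaller dimension. It is proper over the space of matrices. Hence the regular matrices form a nonempty Zariski open set, over which the critical points form a covering. Let $\nu(p)$ be its degree.

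**Lemma 3.1.** *Let $k\ge3$ and let $p$ be admissible. For a generic real unit vector $w$, the restriction $p_H$ of $p$ to $H=w^\perp$ is nonsingular, and the following holds. If $Y_H$ is regular for $p_H$, then $ww^T+\varepsilon Y$ is regular for small $\varepsilon\neq0$, locally uniformly in $Y$. Its critical points are:*

*a) $\delta\ge1$ points tending to distinct limits outside $H$ that do not depend on $Y$, where $\delta=3^{k-1}$ if $p$ is nonsingular;*

*b) one point tending to each critical point of $Y_H$, with $w^Tu=O(\varepsilon)$.*

*Proof.* By Bertini's theorem, $p_H$ is nonsingular. With Euler's identity, this shows that $w$ and $\nabla p(u)$ are independent for all nonzero complex $u\in H$. Also, $[w]$ is a regular value of $[u]\mapsto[\nabla p(u)]$ and avoids the image of the part of $\mathcal G$ where $p=0$. Let $\delta$ be the number of its preimages, all of which lie outside $H$. Maximizing $w^Tu$ on the real set $\{p=1\}$ gives $\delta\ge1$. Bézout's theorem gives $\delta=3^{k-1}$ in the nonsingular case.

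As $\varepsilon\to0$, solutions in the compact set $\mathcal G$ accumulate only at these preimages or over $H$. The preimages are simple solutions at $\varepsilon=0$, which gives a). Near $H$, write the equations as
$$w^Tu=\varepsilon\mu,\qquad Yu+\mu w\in\mathbb C\nabla p(u).$$
For normalized $u$, the independence noted above bounds $\mu$. At $\varepsilon=0$ these are the equations for $Y_H$, together with an equation determining $\mu$. Their solutions are simple, so the implicit function theorem gives b). □

**Proposition 3.2.** *If $p$ is admissible, the monodromy group of the critical points is $\mathrm{Sym}_{\nu(p)}$. Moreover, $\nu(p)\ge5$ if $k\ge3$, and $\nu(p)=(3^k-1)/2$ if $p$ is nonsingular.*

*Proof.* For $k=2$, put $u'=(-\partial_2p(u),\partial_1p(u))$. The critical points are the line sections $\langle Y,u\odot u'\rangle=0$ of the curve $[u]\mapsto[u\odot u']$. Two distinct points have the same image only if the map $[u]\mapsto[u']$ exchanges them. That map has degree three, so there are finitely many such pairs. The parametrization is thus birational onto a plane quartic. The line sections of an irreducible complex plane curve have full symmetric monodromy [1, Chapter III], so the group is $\mathrm{Sym}_4$.

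For $k\ge3$, Lemma 3.1 gives $\nu(p)=\delta+\nu(p_H)$, which yields both counts. By induction, some loop of matrices $Y_H$ induces a transposition. The corresponding loop $ww^T+\varepsilon Y$ also induces a transposition. It remains to prove double transitivity.

For independent $u,w$, the map $Y\mapsto(Yu,Yw)$ has image $\{(a,b):a^Tw=b^Tu\}$ and a kernel of dimension $\sigma(k-2)$. If $p(u)p(w)\neq0$, the matrices having both $[u]$ and $[w]$ as critical points therefore form a space of dimension $\sigma(k-2)+1$, unless
$$w^T\nabla p(u)=u^T\nabla p(w)=0.\tag{3}$$
In that case the dimension is one larger.

The first polynomial in (3) is irreducible, because it is linear in $w$ with coprime coefficients. It has degree three in $u$, so it does not divide the second. Hence (3) has codimension at least two, and the triples $(Y,[u],[w])$ over it have dimension less than $\sigma(k)$. The other triples form an irreducible variety of dimension $2(k-1)+\sigma(k-2)+1=\sigma(k)$. Thus the covering by ordered pairs of distinct critical points is connected. □

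The number $(3^k-1)/2$ is the known generic Euclidean distance degree of the rank-one symmetric matrices [6]. To obtain hardness, we also need nonreal critical points at an input whose projection has rank one.

**Proposition 3.3.** *If $k\ge3$ and $p$ is admissible, then $\mathcal S^k_+$ with the inner product $Q$ is $\nu(p)$-hard.*

*Proof.* The projection $X$ of $Q^{-1}Y$ is characterized by
$$X\succeq0,\qquad Z:=QX-Y\succeq0,\qquad ZX=0.$$
If $X$ has range $\mathbb Ru$, then $[u]$ is critical and
$$X=\frac{u^TYu}{p(u)}\,uu^T.\tag{4}$$
Conversely, (4) satisfies $Zu=0$ at every critical point. Call a real regular $Y$ *good* if it has a nonreal critical point, $\operatorname{rank}X=1$ and $\operatorname{rank}Z=k-1$. This is an open condition. We show by induction on $k\ge2$ that good matrices exist.

For $k=2$, choose $Q$-orthonormal coordinates in which the cone is $x_3\ge(ax_1^2+bx_2^2)^{1/2}$, with $0<a\le b$. If $a=b$, then $p$ is a square, so $a<b$. Take $y=(y_1,0,y_3)$ with $0<y_3<\sqrt a\,y_1$. This point is outside both the cone and its polar, so $X$ and $Z$ have rank one. The point defined by
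$$x_1=\frac{y_1}{1-a/b},\qquad x_3=\frac{y_3}{1+1/b},\qquad bx_2^2=x_3^2-ax_1^2<0$$
lies on the complexified boundary, and $y-x$ is normal to the boundary there. It gives a nonreal zero of the binary quartic $\langle Y,u\odot u'\rangle$. Nearby real regular matrices are therefore good.

For $k\ge3$, take $w,H$ as in Lemma 3.1. Let $Y'\in\mathcal S(H)$ be good, with projection $X'=u_0u_0^T$. For large $\rho$, the matrix $Y'-\rho ww^T$ is regular and has a nonreal critical point. It also has a real critical point $[u_\rho]\to[u_0]$, with $w^Tu_\rho=O(1/\rho)$. Formula (4) gives $X_\rho\to X'$. The matrix $QX_\rho-Y'+\rho ww^T$ annihilates $u_\rho$ and is positive definite on $(H\cap u_0^\perp)+\mathbb Rw$ for large $\rho$. It is thus positive semidefinite of rank $k-1$, and $Y'-\rho ww^T$ is good.

Now let $\mathbb F$ be a countable real field containing the coefficients of $Q$. Choose a good $Y$ whose entries are algebraically independent over $\mathbb F$. The monodromy group equals the Galois group over the complex function field [8], so the Galois group over $\mathbb F(Y)$ is also $\mathrm{Sym}_{\nu(p)}$. By (4), the conjugates of $X$ correspond to the critical points, on which $c$ acts nontrivially. □

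A positive definite form on $\mathcal S(K)$ is *standard* if it equals
$$\alpha\operatorname{tr}(WXWX)+(1-\alpha)(\operatorname{tr}WX)^2\tag{5}$$
for some $\alpha>0$ and some $W$ positive definite on $K$. Such forms are known to admit an Eckart–Young theorem [2]. We need the following converse in order three.

**Lemma 3.4.** *If $Q$ is not standard on $\mathcal S^3$, then $\mathcal S^3_+$ with the inner product $Q$ is hard.*

*Proof.* A positive ternary quartic has no real linear factor. It is therefore either a square or squarefree, and in the latter case it is admissible. The polar cone is isometric to $\mathcal S^3_+$ with the inner product $Q^{-1}$. By Proposition 3.3, we may thus assume that both $Q(uu^T)$ and $Q^{-1}(uu^T)$ are squares of positive definite quadratic forms.

After a congruence, $Q(uu^T)=\|u\|^4$. The quadratic forms vanishing on rank-one matrices are spanned by the $2\times2$ minors. After a rotation, therefore,
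$$Q(X)=(\operatorname{tr}X)^2-2\langle\operatorname{Diag}(m_1,m_2,m_3),\operatorname{adj}X\rangle,\qquad m_i>0.$$
Put $c_i=1-m_i$. On diagonal matrices, $Q$ has a Gram matrix $G\succ0$ with unit diagonal and $G_{12}=c_3$, $G_{13}=c_2$, $G_{23}=c_1$.

The square root of $Q^{-1}(uu^T)$ is invariant under sign changes, so it is a diagonal form. Comparing coefficients of $u_1^2u_2^2$ gives
$$(G^{-1})_{12}+1/m_3=\sqrt{(G^{-1})_{11}(G^{-1})_{22}}.$$
Set $s=\sqrt{(1-c_1^2)(1-c_2^2)}$ and $t=c_3-c_1c_2$, so that $\det G=s^2-t^2>0$. The equation becomes $s^2-t^2=m_3(s+t)$, or $s=1-c_1c_2$. Squaring gives $c_1=c_2$. By symmetry all $m_i$ are equal, and $Q$ is standard. □

## 4 A block with one zero entry

This section treats two blocks of order three, using an explicit line of inputs.

**Proposition 4.1.** *The sets $\mathcal C_0=\{X\in\mathcal S^3_+:X_{12}=0\}$ and $\mathcal C_1=\{X\in\mathcal C_0:\operatorname{tr}X=1\}$ are $7$-hard.*

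*Proof.* After a rotation, the constraint is $\langle B,X\rangle=0$ with $B=\operatorname{Diag}(1,-1,0)$. Put $\gamma=1$ for $\mathcal C_0$ and $\gamma=2/3$ for $\mathcal C_1$. The projection onto the null space of the equations is
$$\Pi Z=Z-\tfrac12\langle B,Z\rangle B-(1-\gamma)(\operatorname{tr}Z)I.$$
Fix a small $\delta>0$, let $v=(\sqrt{1/2+\delta},\sqrt{1/2-\delta},1)^T$, and define
$$Y_s=sI+\delta B-vv^T,\qquad u(x)=(I-xB)^{-1}v,$$
$$\ell(x)=v^Tu=1+\frac{1+2\delta x}{1-x^2},\qquad t(x)=x\ell(x)+\delta.$$
Then $\langle B,Y_s\rangle=0$, $\ell'=u^TBu$ and $t'=\|u\|^2$. For $|x|<1$, the Cauchy–Schwarz inequality shows that
$$M:=\ell\,(I-xB)-vv^T=Y_s+(\ell-s)I-tB$$
is positive semidefinite with kernel $\mathbb Ru$. Suppose that
$$(\ell-s)\ell'=2\gamma tt',\tag{6}$$
and put $z=(\ell-s)/(\gamma t')$. Then
$$X:=M-z(\|u\|^2I-uu^T)=Y_s+z\Pi(uu^T),\qquad Xu=0.$$
If $z>0$ is small, then $X\succeq0$ has rank two. For $\gamma=1$ it is the projection of $Y_s$ onto $\mathcal C_0$. For $\gamma=2/3$ the same holds for $\mathcal C_1$ after dividing both matrices by $\operatorname{tr}Y_s=3s-2$, provided this number is positive.

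Let $x_0$ be the zero of $t$ near $0$, and put $s_0=\ell(x_0)$, which is near $2$. Since $\ell'^2-2\gamma t'^2<0$, equation (6) has a simple real solution $x(s)$ with $x(s_0)=x_0$. The derivative of $\ell(x(s))-s$ at $s_0$ is $\ell'^2/(\ell'^2-2\gamma t'^2)-1<0$. Thus $z$ is small and positive for $s$ slightly below $s_0$.

Write (6) as $s=R(x)$, where
$$R=\ell-\frac{2\gamma tt'}{\ell'},\qquad \ell'=\frac{2(\delta+x+\delta x^2)}{(1-x^2)^2}.$$
Since $2\gamma\ne1$, the function $R$ has simple poles at $\pm1$. It has simple poles at the two real zeros of $\ell'$, where $t'>0$ and $t$ is asymptotic to $-\delta$ and $-1/\delta$, respectively. Its only other pole is at infinity and has order three. Hence $R$ has degree seven and its monodromy group contains a $3$-cycle. The group is transitive of prime degree, so it is primitive. A primitive group containing a $3$-cycle contains the alternating group [5, Theorem 3.3A].

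We next show that (6) has a nonreal root. At $(\delta,s)=(0,2)$, it is the critical point equation of
$$(\ell-2)^2-2\gamma t^2=(\eta-1)^2-2\gamma(1-\eta^{-1})(1+\eta)^2,\qquad\eta=(1-x^2)^{-1}.$$
The derivative in $\eta$ vanishes when
$$\gamma\eta^{-3}+(1+\gamma)\eta^{-1}+2\gamma-1=0.$$
This cubic in $\eta^{-1}$ is strictly increasing, so it has nonreal roots. The resulting nonreal roots of (6) persist for $(\delta,s)$ near $(0,2)$.

Finally, choose $s$ slightly below $s_0$ and transcendental over a given countable real field containing $\delta$ and the entries of $v$. The matrix $X$ is rational in $x$, and its kernel determines $x$. Its conjugates therefore correspond to the seven roots, and $X$ is $7$-obstructed. □

## 5 Blocks with few constraints

This section proves the main result. We first relate the tangent cones of a block to Section 3. We then show that enough standard restrictions force the constraints to be multiples of the trace, and that a block with few constraints has enough tangent cones to apply this.

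For a subspace $\mathcal N\subseteq\mathcal S^n$, let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$, and put $Q_{\mathcal N}(Z)=\|\Pi Z\|^2$.

**Lemma 5.1.** *Suppose that the block $\mathcal C$ contains a positive definite matrix. Let $\bar X\in\mathcal C$ have kernel $K_0$, let $\mathcal N$ be spanned by the $A_i$ active at $\bar X$, and assume $\mathcal N\cap\mathcal S(K_0)=\{0\}$. If $K\subseteq K_0$ and $\mathcal S_+(K)$ is $\nu$-hard for the inner product $Q_{\mathcal N}$, then $\mathcal C$ is $\nu$-hard.*

*Proof.* The cone $\{H\in\mathcal N^\perp:H_{K_0}\succeq0\}$ is the tangent cone of $\mathcal C$ at $\bar X$, or an exposed face of it. Its polar within $\mathcal N^\perp$ is $-\Pi\mathcal S_+(K_0)$. This polar is isometric to $\mathcal S_+(K_0)$ with the inner product $Q_{\mathcal N}$, which has $\mathcal S_+(K)$ as an exposed face. Apply Proposition 2.3. □

**Lemma 5.2.** *Let $n\ge4$. Suppose that every plane $P$ in a nonempty open set $\mathcal O$ of two-dimensional subspaces of $\mathbb R^n$ satisfies:*

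*a) no nonzero element of $\mathcal N$ has zero compression to $P^\perp$;*

*b) $Q_{\mathcal N}$ is standard on $\mathcal S(P+\mathbb Rh)$ for all $h$ in a set that either spans $P^\perp$ or is dense in a hyperplane of $P^\perp$.*

*Then $\mathcal N\subseteq\mathbb RI$.*

*Proof.* Put $p(u)=Q_{\mathcal N}(uu^T)$. On each $P\in\mathcal O$, the function $\sqrt p$ is a positive definite quadratic form. Thus $D^3\sqrt p(u)[w,w,w]=0$ for an open set of pairs $(u,w)$. It follows that $\sqrt p$ is locally a quadratic form, so $p(u)=(u^TWu)^2$ identically for some $W\in\mathcal S^n$.

If $Wv=0$ with $v\neq 0$, the polynomial $t\mapsto\Pi((u+tv)(u+tv)^T)$ is bounded. Hence $u\odot v\in\mathcal N$ for every $u$, and taking $u\in P$ contradicts a). If $W$ is nonsingular and indefinite, the matrices $vv^T$ with $v^TWv=0$ lie in $\mathcal N$ and span a hyperplane of $\mathcal S^n$. This also contradicts a). We may therefore take $W\succ0$.

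Define
$$g(u,w)=(u^TWu)(w^TWw)-(u^TWw)^2,$$
$$R(u,w)=(u^TWu)(w^TWw)-\langle\Pi(uu^T),ww^T\rangle.$$
If $Q_{\mathcal N}$ is standard on $\mathcal S(K)$, then $R=\alpha g$ on $K\times K$, with $\alpha$ as in (5). So $\alpha(P)=R(u,w)/g(u,w)$, for a basis $u,w$ of $P$, is a smooth positive function on $\mathcal O$. We claim that it is constant on some open set.

If the first alternative in b) holds at $P$, the derivative of $\alpha$ vanishes along $(u+th,w)$ and $(u,w+th)$ for a spanning set of vectors $h$. Its differential at $P$ is then zero. This proves the claim when such planes are dense in $\mathcal O$.

Otherwise, shrink $\mathcal O$ so that the second alternative always holds. By continuity, each $P$ lies in a hyperplane $H_P$ of $\mathbb R^n$ such that $R=\alpha(P)g$ on $P\times H_P$. For $P,P'\in\mathcal O$ with $P\cap P'=\{0\}$, choose nonzero $u\in P\cap H_{P'}$ and $w\in P'\cap H_P$. Then
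$$\alpha(P)g(u,w)=R(u,w)=\alpha(P')g(u,w),\qquad g(u,w)>0.$$
Such pairs of planes are dense, so the claim follows.

Consequently $R=\alpha g$ identically, and $Q_{\mathcal N}$ is given by (5) on all of $\mathcal S^n$. Take an orthonormal eigenbasis $e_i$ of $W$, with eigenvalues $w_i$. For $i\ne j$, the matrix $e_i\odot e_j$ is an eigenvector of $\Pi$ with eigenvalue $\alpha w_iw_j>0$. Since $\Pi$ is a projection, all these eigenvalues equal one. Thus $W=\alpha^{-1/2}I$, and $\Pi$ fixes every traceless matrix. □

We call a subspace of symmetric matrices *indefinite on $U$* if each of its nonzero elements has an indefinite compression to $U$. This condition is open in $U$.

**Lemma 5.3.** *Let $r\ge3$, and let $\mathcal M\subseteq\mathcal S^r$ be indefinite on $\mathbb R^r$, with dimension $d\le r$. Put $\mathcal D=\mathcal S^r_+\cap\mathcal M^\perp$. Then:*

*a) matrices of rank $r-1$ are dense in the relative boundary of $\mathcal D$;*

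*b) their kernel vectors either span $\mathbb R^r$ or are dense in a hyperplane;*

*c) if $d\le r-2$, or if $d=r-1$ and $\mathcal M$ contains a matrix of rank at least three, then $\mathcal M$ is indefinite on some hyperplane.*

*Proof.* By separation, $\mathcal D$ contains a positive definite matrix. Its relative boundary consists of its singular elements and has pure dimension $\sigma(r)-d-1$. Every nonempty open part of this boundary contains a smooth open semialgebraic part $\Omega$ on which
$$k=\dim K,\qquad j=\dim\{M\in\mathcal M:M_{K^\perp}=0\},\qquad\text{where }K=\ker X,$$
are constant. The matrices of $\Omega$ with a given kernel $K$ form an open subset of $\mathcal S(K^\perp)\cap\mathcal M^\perp$, which has dimension $\sigma(r-k)-d+j$. The family of kernels therefore has dimension
$$e=\sigma(r)-\sigma(r-k)-1-j.\tag{7}$$

Suppose that $k\ge2$. At a smooth boundary point, the normal cone within $\mathcal M^\perp$ is a ray. It is also the projection of $-\mathcal S_+(K)$ onto $\mathcal M^\perp$. Hence $\mathcal M\cap\mathcal S(K)$ is a hyperplane of $\mathcal S(K)$, and its generic element has range exactly $K$. Counting these elements as $K$ varies gives $d\ge e+\sigma(k)-1$. By (7),
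$$d+j\ge k(r+1)-2.$$
Since $j\le d\le r$, we obtain $k=2$, $j=d=r$ and $e=r-2>0$.

Choose distinct kernels $K,K'$ and a vector $x\in K'^\perp$ whose projection $\bar x$ onto $K$ is nonzero. As $j=d$, every quadratic form in $\mathcal M$ vanishes at $x$. The two-dimensional space $\mathcal M\cap\mathcal S(K)$ thus consists of all forms on $K$ vanishing at $\bar x$. One of them is a nonzero square, a contradiction. Hence $k=1$, proving a).

For b), suppose that the kernel vectors lie in a hyperplane $H$. By a), $X_H$ is singular on $H$ for every boundary point $X$. It follows that
$$\mathcal D=\{X\in\mathcal M^\perp:X_H\succeq0\},$$
since a segment from a positive definite element of $\mathcal D$ to a point of the right side cannot meet the boundary before its end. As $\mathcal D$ contains no line, $X\mapsto X_H$ is injective on $\mathcal M^\perp$. Since $d\le r$, it is an isomorphism onto $\mathcal S(H)$. Every line in $H$ is thus the kernel in $H$ of $X_H$ for some boundary point $X$. Approximating $X$ as in a) proves b).

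For c), formula (7) gives $e=r-1-j$. If $j\ge1$, the pairs $(\mathbb Rh,M)$, with $\mathbb Rh$ a kernel and $0\ne M=h\odot w\in\mathcal M$, form a set of dimension $r-1$. Each $M$ occurs for at most two lines. Thus $\mathcal M$ contains an $(r-1)$-dimensional set of matrices of rank at most two, contrary to the hypothesis. Hence $j=0$. For $X\in\Omega$, every nonzero $M\in\mathcal M$ now has a nonzero compression to the range of $X$. That compression is orthogonal to $X$, so it is indefinite. □

We can now state the main result.

**Theorem 5.4.** *Let $n\ge5$. Suppose that the block (1) contains a positive definite matrix and that*
$$\dim\operatorname{span}\big(\{I\}\cup\{A_i:i\in\mathcal E\cup\mathcal I\}\big)\le n-1.\tag{8}$$
*Then $\mathcal C$ is easy if and only if $\mathcal C=\{X\succeq0:\operatorname{tr}X\in J\}$ for a closed interval $J$. The statement fails for every such $n$ if $n-1$ is replaced by $n$ in (8).*

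*Proof.* Projection onto a set of the stated form requires one eigenvalue decomposition and a projection of the eigenvalues onto a polyhedron. The block defined by $X_{1j}=0$ for $j\ge2$ is $\mathbb R_+\times\mathcal S_+^{n-1}$, which is also easy. This proves sufficiency and sharpness.

For necessity, assume that $\mathcal C$ is not hard. We first suppose that it has only equations, and show that their span $\mathcal N$ lies in $\mathbb RI$. Fix $X_0\succ0$ in $\mathcal C$ and put
$$\mathcal M=\{M\in\mathcal N+\mathbb RI:\langle M,X_0\rangle=0\}.$$
This space is indefinite on $\mathbb R^n$ and has dimension $d\le n-2$. Every nonzero element of $\mathcal S^n_+\cap\mathcal M^\perp$ has a positive multiple in $\mathcal C$.

*Case 1: for some $X_0$, either $d\le n-3$ or $\mathcal M$ contains a matrix of rank at least three.* By Lemma 5.3(c), $\mathcal M$ is indefinite on an open set of hyperplanes. A matrix of rank at least three retains that property on a generic hyperplane, so the lemma applies a second time. Hence $\mathcal M$ is indefinite on $P^\perp$ for an open set of planes $P$.

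Apply Lemma 5.3(b) on $P^\perp$, with $r=n-2$. Each resulting kernel vector $h$ gives a point $\bar X\in\mathcal C$ with kernel $K=P+\mathbb Rh$. Suppose that $A\in\mathcal N$ belongs to $\mathcal S(K)$ or has zero compression to $P^\perp$. Then $\langle A,X_0\rangle=\langle A,\bar X\rangle=0$, so $A\in\mathcal M$. Its compression to $P^\perp$ is a multiple of $hh^T$, which forces $A=0$. Lemmas 3.4 and 5.1 now show that $Q_{\mathcal N}$ is standard on $\mathcal S(K)$. Lemma 5.2 gives $\mathcal N\subseteq\mathbb RI$.

*Case 2: $d=n-2$ and, for every $X_0$, all elements of $\mathcal M$ have rank at most two.* We show that this cannot occur. Suppose that $I\notin\mathcal N$ and that $\langle A,X_0\rangle=1$ for some $A\in\mathcal N$. Then $\operatorname{tr}X_0$ can vary over an interval, and some choice makes $A-I/\operatorname{tr}X_0\in\mathcal M$ nonsingular. Hence either $I\in\mathcal N$ or the equations are homogeneous. Thus $\mathcal C$ is $\mathcal S^n_+\cap\mathcal M^\perp$, possibly with its trace fixed.

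Regard $\mathcal M$ as a space of quadratic forms, and choose linear coordinates in which $x_1x_2\in\mathcal M$. Write $f\in\mathcal M$ as $f_0(x_1,x_2)+x_1l_1+x_2l_2+f_2$, where $l_1,l_2,f_2$ involve only the other variables. Since $x_1x_2+\varepsilon f$ has rank two for small $\varepsilon$, its Schur complement
$$\varepsilon f_2-\varepsilon^2l_1l_2+O(\varepsilon^3)$$
vanishes. So $f_2=0$ and $l_1l_2=0$. By linearity, we may assume that $l_2=0$ for all $f$. Since $d\ge3$ and $\mathcal M$ is indefinite, $l_1\neq0$ for generic $f$. The rank bound then forces the coefficient of $x_2^2$ to vanish. Thus all the forms have a common linear factor.

In the original coordinates, this says that $\mathcal M=\{a\odot v:v\in V\}$, where $\dim V=n-2$ and $a\notin V$. Choose a unit vector $v\in V\cap a^\perp$, and put $U=V^\perp+\mathbb Rv$. The compression of $\mathcal M$ to $U$ is spanned by $\bar a\odot v$, where $\bar a\ne0$ is the projection of $a$ onto $V^\perp$. Since $\bar a\perp v$, the exposed face $\mathcal C\cap\mathcal S(U)$ is isometric to $\mathcal C_0$ or to a multiple of $\mathcal C_1$. Propositions 4.1 and 2.3 give a contradiction.

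Finally, allow inequalities. Choose a positive definite $X_0\in\mathcal C$ whose active set is maximal among such points. Every $Y\succeq0$ that satisfies these active constraints with equality is feasible. Otherwise the segment from $X_0$ to $Y$ would contain a positive definite feasible point with a larger active set. These equations therefore define an exposed face of $\mathcal C$, which is not hard. By the first part, their matrices are multiples of $I$.

Every constraint active at some positive definite feasible point belongs to such a maximal set. The same segment argument shows that all remaining constraints can be deleted together without changing $\mathcal C$. □

A constraint qualification at one point can replace the bound (8).

**Theorem 5.5.** *Suppose that the block (1) is easy and contains a positive definite matrix. Let $\bar X\in\mathcal C$ have rank at most $n-3$. If the active $A_i$ have linearly independent compressions to the range of $\bar X$, then they are multiples of $I$.*

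*Proof.* We may assume that some constraint is active, so that $n\ge4$. Let $\mathcal N$ be the span of the active matrices. For every subspace $U$ near the range of $\bar X$, their compressions to $U$ remain independent. Hence there is a feasible point near $\bar X$ with range $U$ and the same active set. Independence also gives $\mathcal N\cap\mathcal S(U^\perp)=\{0\}$.

By Lemmas 3.4 and 5.1, $Q_{\mathcal N}$ is standard on $\mathcal S(K)$ for every three-dimensional $K\subseteq U^\perp$. These subspaces fill an open set, and the planes inside them satisfy the hypotheses of Lemma 5.2. □

## 6 Specialization to graph-related SDPs

This section applies the preceding results to the problem classes of [13]. The number of constraints is no longer restricted.

### 6.1 Stable set problems

Let $F$ and $J$ be disjoint sets of unordered pairs of distinct indices. Every block formed from constraints of the $\theta$ or $\theta_+$ problem has the form
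$$\{X\succeq0:\ X_{ij}=0\ (ij\in F),\ \ X_{ij}\ge0\ (ij\in J)\},\tag{9}$$
with or without the equation $\operatorname{tr}X=1$. Let $\overline F$ be the graph whose edges are the pairs outside $F$.

**Theorem 6.1.** *With or without the trace equation, the block (9) is easy if and only if every component of $\overline F$ is a clique and every pair in $J$ is an entire component of $\overline F$.*

*Proof.* Suppose that the condition holds. Given $Y$, set its entries in $F$ to zero and replace its entries in $J$ by their positive parts. The resulting matrix $Y'$ is block diagonal. Its projection onto $\mathcal S^n_+$, with the trace equation if present, is the positive part $X$ of $Y'-\tau I$ for a suitable $\tau$. This matrix is also block diagonal. For $ij\in J$, the entry $X_{ij}$ is a nonnegative multiple of $Y'_{ij}$, because it lies in a block of order two. Thus $X$ is feasible, and $Y-Y'$ is normal to the entrywise constraints at $X$. So $X$ is the projection of $Y$.

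If the condition fails, there are distinct $i,j,k$ with $ij\in F\cup J$ and $ik,jk\notin F$. Pass to the face supported on these indices, and then to its face $X_{ij}=0$. We obtain $\mathcal C_0$ or $\mathcal C_1$, possibly with nonnegativity constraints on $X_{13}$ and $X_{23}$. Conjugation by a diagonal sign matrix makes both entries nonnegative in the projections constructed in Proposition 4.1. This face is therefore hard, and Proposition 2.3 applies. □

In particular, the feasible set of $\theta(G)$ is easy exactly when $G$ is complete multipartite, counting edgeless graphs as such. The feasible set of $\theta_+(G)$ is easy exactly when the complement of $G$ has maximum degree at most one.

### 6.2 Binary quadratic and frequency assignment problems

In order $n$, the linear constraints of the BIQ relaxation are
$$X_{nn}=1,\qquad X_{ii}=X_{in}\ (i<n),\qquad X_{ij}\ge0\ (i<j),\tag{10}$$
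after omitting the redundant inequalities $X_{ii}\ge0$. For a graph with edge set $E$ and an integer $\kappa\ge2$, the diagonal equations and edge inequalities of the FAP relaxation are
$$X_{ii}=1\ (i\le n),\qquad X_{ij}\ge-1/(\kappa-1)\ (ij\in E).\tag{11}$$

**Corollary 6.2.** *For $n\ge6$, no nonempty subset of (10), and no nonempty subset of (11), forms an easy block with $X\succeq0$.*

*Proof.* All these blocks contain positive definite matrices. Since $n\le\sigma(n-3)$, there are unit vectors $w_1,\dots,w_n\in\mathbb R^{n-3}$ with positive inner products and with the $w_iw_i^T$ linearly independent.

If a subset of (11) contains an equation, apply Theorem 5.5 at the Gram matrix of the $w_i$. If a subset of (10) contains an equation, use the Gram matrix of the vectors $(w_i+w_n)/2$. Only equations are active there, and their compressions correspond to the independent matrices $w_nw_n^T$ and $(w_iw_i^T-w_nw_n^T)/4$.

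Theorem 6.1 covers subsets of (10) containing only inequalities. For such a subset of (11), choose one of its edges $ij$. Apply Theorem 5.5 at $xx^T$, where $x$ is supported on $\{i,j\}$ and $x_ix_j=-1/(\kappa-1)$. □

### 6.3 Equations of higher degree

For some of these sets, the obstruction survives when equations of very large degree can be solved.

**Theorem 6.3.** *Let $k\ge3$ and $4\le D<(3^k-1)/2$. The following sets are not $D$-easy:*

*a) the correlation matrices of order $n\ge2k$, with any of the inequalities in (11);*

*b) the feasible sets of $\theta(G)$ and $\theta_+(G)$, if $G$ has an induced matching with $k+1$ edges.*

*Proof.* For $\gamma>1/2$, the quartic
$$p_\gamma(s)=\gamma(s^Ts)^2-\tfrac12\textstyle\sum_js_j^4$$
is nonsingular. Indeed, at a singular point every nonzero coordinate satisfies $s_j^2=2\gamma s^Ts$. Summing gives $s^Ts=0$, and then $s=0$. By Propositions 2.2, 2.3, 3.2 and 3.3, it suffices to obtain a nonsingular quartic in $k$ variables from Lemma 5.1, applied to the set or to an exposed face.

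For a), take the all-ones matrix as $\bar X$. The space $\mathcal N$ consists of the diagonal matrices, and no nonzero one annihilates $\bar X$. On the span of the vectors $(e_{2j-1}-e_{2j})/\sqrt2$, $j\le k$, the quartic $Q_{\mathcal N}(uu^T)$ is $p_1$.

For b), pass to the face supported on the matching. Assign to the ends of its $j$th edge the vectors
$$a_j(1,\cos\phi_j,\sin\phi_j),\qquad a_j(1,-\cos\phi_j,-\sin\phi_j),$$
with $a_j>0$ and distinct $\phi_j\in[0,\pi)$. Let $\bar X$ be their Gram matrix, scaled to have trace one. Its entries vanish on the matching and are positive elsewhere. If $A\in\mathcal N$ and $A\bar X=0$, taking the trace shows that $A$ has no component along $I$. Each row of $A$ then has at most one nonzero entry, so $A=0$.

The kernel of $\bar X$ contains the vectors with value $s_j/\sqrt2$ at both ends of edge $j$, subject to $\sum_ja_js_j=0$. On this $k$-dimensional space, the quartic is the restriction of $p_\gamma$ with $\gamma=1-1/(2k+2)$. By Bertini's theorem, it is nonsingular for generic positive $a_j$. □

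## 7 Concluding remarks

The results explain the choices made in [13]. The trace equation can join the semidefinite block at the cost of one eigenvalue decomposition, while the other constraints in (9) can join it only in the block diagonal cases of Theorem 6.1. In order at least six, those in (10) and (11) cannot join it at all.

These statements concern exact computation in finitely many steps. They do not exclude fast approximation; a single additional constraint, for example, can be handled by an iterative search for its multiplier. Theorem 5.4 does not cover orders three and four, and Corollary 6.2 does not cover FAP blocks containing edge equations.

Beyond the bound (8), easy blocks need not be block diagonal. Fixing both diagonal blocks of a partitioned matrix to be identities gives the spectral norm ball, whose projection is computed by a singular value decomposition. We have not classified general blocks in that range.

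## References

[1] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris. *Geometry of Algebraic Curves, Volume I*. Springer, 1985.

[2] Y. Arjevani, J. Bruna, J. Kileel, E. Polak, and M. Trager. Geometry and optimization of shallow polynomial networks. arXiv:2501.06074, 2025.

[3] C. Bajaj. The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.*, 3:177–191, 1988.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[6] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas. The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.*, 16:99–149, 2016.

[7] T. Duff. A Galois-theoretic complexity measure for solving systems of algebraic equations. arXiv:2503.17884, 2025.

[8] J. Harris. Galois groups of enumerative problems. *Duke Math. J.*, 46:685–724, 1979.

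[9] N. J. Higham. Computing the nearest correlation matrix—a problem from finance. *IMA J. Numer. Anal.*, 22:329–343, 2002.

[10] K. Kalra and V. V. Kocharovsky. Quantum-advantage resource of a two-mode Gaussian state: analytical theory of convex optimization and a Galois no-go for the closed-form solution. arXiv:2607.00266, 2026.

[11] K. Kozhasov, A. Muniz, Y. Qi, and L. Sodomaco. On the minimal algebraic complexity of the rank-one approximation problem for general inner products. arXiv:2309.15105, 2023.

[12] Z. Li and L.-H. Lim. Generalized matrix nearness problems. *SIAM J. Matrix Anal. Appl.*, 44:1709–1730, 2023.

[13] R. D. C. Monteiro, C. Ortiz, and B. F. Svaiter. A first-order block-decomposition method for solving two-easy-block structured semidefinite programs. Preprint, July 2012.

[14] J. Nie, K. Ranestad, and B. Sturmfels. The algebraic degree of semidefinite programming. *Math. Program.*, 122:379–405, 2010.

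[15] G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels. Exact solutions in structured low-rank approximation. *SIAM J. Matrix Anal. Appl.*, 35:1521–1542, 2014.

[16] H. Qi and D. Sun. An augmented Lagrangian dual approach for the H-weighted nearest correlation matrix problem. *IMA J. Numer. Anal.*, 31:491–511, 2011.

[17] E. H. Zarantonello. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*, pages 237–424. Academic Press, 1971.
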